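\documentclass[12pt,preprint,amsmath,amssymb,prl]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\d{{\rm d}}
\def\ha{\hat\alpha}

\begin{document}

\title{Localized synfire chains without inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spike packets that stay localized in a feedforward network are usually attributed to Mexican-hat connectivity. We prove that inhibition is not needed. The setting is the mean-field (Fokker-Planck) chain of noisy leaky integrate-and-fire neurons on a ring, with reset below the mean potential. Take any even, unimodal, Lipschitz excitatory kernel whose range is less than half the ring. For sufficiently fast synapses and weak noise, there is a narrow interval of gains in which a localized packet crosses all layers and settles at a width set by the gain. The cause is the dependence of speed on pattern: a wider packet travels faster, its edges lag further behind, and the leak removes more of their input. In this limit the selected delay per layer is $2\kappa\log[\kappa/(\kappa-1)]$ synaptic time constants, where $\kappa$ is the rescaled gain, whatever the shape of the kernel. For a boxcar kernel, weak noise and a gain just above an explicit value, localization occurs for arbitrary synaptic and membrane time constants. Stability here means that width and delay enter, and never leave, a neighborhood of the predicted values that shrinks to a point in the limit.
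\end{abstract}

\maketitle

A synchronous volley of spikes can pass through many layers of a feedforward network without losing its precision. This is the synfire chain \cite{Abeles,Diesmann}, and for homogeneous layers it is well described by population methods \cite{CF,KG}. Hamaguchi, Okada and Aihara \cite{HOA,HOA2} gave the layers a geometry. They placed noisy leaky integrate-and-fire (LIF) neurons on rings coupled by a Mexican hat and integrated the Fokker-Planck equation numerically. They found packets confined to part of the ring, and observed that these travel more slowly than uniform packets in the same network.

The inhibitory flank of the hat looks indispensable. In Amari's theory of threshold units \cite{Amari}, the width of an active interval is linearly stable only if its two ends inhibit each other. From this viewpoint, the dependence of speed on pattern is a by-product of localization.

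In this letter we prove that it can be the cause of localization. A neuron at the edge of a packet needs input from inner neurons, which fired early, and from other edge neurons, which fired late. When the packet widens it speeds up, the edge falls further behind, and more of the early input has leaked away before the late input arrives. The edge then retreats. Theorem~\ref{t1} shows that this feedback selects a width for every unimodal Lipschitz excitatory kernel of limited range, provided that synapses are fast, noise is weak and the gain lies in a suitable interval. It also gives the equation of motion of the width and an explicit formula for the selected speed. Theorem~\ref{t2} treats a boxcar kernel with weak noise, near one value of the gain, for arbitrary time constants.

The closest earlier idea is due to Rubin and Bose \cite{RB}. They showed that loss of synchrony can stop the recruitment of cells in a recurrent excitatory network. The size of their bumps is very sensitive to the initial state, whereas here the width is attracted to a selected value. A related effect of phase gradients stabilizes pulses in the Ginzburg-Landau equation \cite{TF}. In feedforward networks, critical packet sizes have been studied by moment closure when the pools are wired in advance \cite{Hua}, and stability theorems are known for chains of single oscillators \cite{LM,FM}. We know of no earlier proof of width selection in an excitatory synfire chain. Our proofs adapt the barriers of Fife and McLeod \cite{FMc} and the squeezing and sliding arguments used for travelling fronts \cite{Chen,BH}. The logarithm in Theorem~\ref{t1} comes from cutting off an exponential tail, as in Ref.~\cite{BD}.

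\bigskip
Model.-- We use the network of Ref.~\cite{HOA} with a different kernel. Time is measured in units of the synaptic time constant. The potential is measured from its mean in the absence of spikes, in units of the distance to threshold. A neuron at $x\in\mathbb R/2\pi\mathbb Z$ in layer $n\ge1$ obeys
\begin{align}
\d v&=\bigl(-\ell v+I_n(x,t)\bigr)\d t+\sigma\,\d B_t,\\
I_n(x,t)&=g\iint W(x-y)\,\alpha(t-s)\,r_{n-1}(y,\d s)\,\d y,\qquad \alpha(t)=te^{-t}\mathbf 1_{t>0}.
\end{align}
Here $\ell$ is the ratio of the synaptic to the membrane time constant, $g$ is the gain, and $B_t$ is a Brownian motion. When $v$ reaches $1$, the neuron fires and $v$ drops by $H$. We assume $H>1$, so that the reset lies below the mean potential, as in Ref.~\cite{HOA}. There is no refractory period. The measure $r_n(x,\d t)$ is the expected number of spikes, that is, the Fokker-Planck flux through the threshold. All potentials are zero at $t=0$, and the stimulus $r_0$ may come at any later time.

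We call $W$ \emph{admissible} if it is even, Lipschitz, nonincreasing in $|x|$, positive for $|x|<R$ and zero for $R\le|x|\le\pi$, where $R<\pi$. An example is $(W_0+W_1\cos x)_+$ with $W_1>|W_0|$, the Mexican hat of Ref.~\cite{HOA} with its inhibitory connections deleted. We normalize $\int_0^RW=1$ and put $w=W(0)$. With $W$ regarded as a function on the line, let $\Omega(x)=\int_0^xW$.

Let $J=(R/2,\pi-R/2)$. An arc $[-a,a]$ with $a\in J$ delivers the total weight $m(x)=\int_{-a}^aW(x-y)\d y$, which is nonincreasing in $|x|$. Choose $d_0>0$ with $R+2d_0\le2a\le2\pi-R-2d_0$. Within distance $d_0$ of the arc the ring may be replaced by the line, and
\begin{equation}
m(x)=1+\Omega(a-|x|)\qquad\text{for }\bigl||x|-a\bigr|\le d_0. \label{m}
\end{equation}
Binary neurons, which fire when $gm\ge1$, therefore select no width in $J$. For $g$ near $1$, each end moves outward by $\Omega^{-1}(1-1/g)$ per layer, whatever the value of $a$.

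We write $A(t)=\int_0^t\alpha$, and $\phi(t)=\int_0^te^{-\ell(t-s)}\alpha(s)\d s$ for the postsynaptic potential. For $0<\gamma<1$ let
\begin{equation}
\ha(\gamma)=\int\alpha(t)e^{\gamma t}\d t=(1-\gamma)^{-2}=e^{\gamma\mathcal T(\gamma)},\qquad
\mathcal T(\gamma)=\frac2\gamma\log\frac1{1-\gamma}.
\end{equation}
Convolution with $\alpha$ delays the function $e^{-\gamma t}$ by $\mathcal T(\gamma)$, which increases from $2$ to $\infty$.

\bigskip
Theory.-- We first replace the noise by a small uncertainty in the threshold. A \emph{volley} is a measurable function $N(x,t)\in[0,1]$, nondecreasing and right-continuous in $t$, and zero for early times. It is the probability that neuron $x$ has fired its one spike by time $t$. It generates the potential
\begin{equation}
V(x,t)=g\iint W(x-y)\phi(t-s)N(y,\d s)\d y.
\end{equation}
A volley $N'$ is a \emph{$\delta$-successor} of $N$ if
\[
N'(x,t)=1\ \text{ when }\max_{s\le t}V(x,s)\ge1+\delta,\qquad
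N'(x,t)=0\ \text{ when }\max_{s\le t}V(x,s)<1-\delta .
\]
A \emph{$\delta$-chain} is a sequence $N_0,N_1,\dots$ in which each volley is a $\delta$-successor of the preceding one.

\begin{lemma}\label{noise}
Fix $\ell>0$, $0<\delta<1$, a bounded kernel $W\ge0$, a bounded set of gains and a set of stimulus volleys. Suppose there is $L$ such that the potential of every volley in every $\delta$-chain started from these stimuli satisfies

(a) $V\le1/2$ outside a time window of length $L$;

(b) $V(x,t)-He^{-\ell(t-t_1)}<1-\delta$ whenever $t_1\le t$ and $V(x,t_1)\ge1-\delta$.

\noindent Then for small $\sigma$ the network \emph{follows} a $\delta$-chain $(N_n)$, in this sense. For each neuron $(x,n)$ there is an event of probability $1-o(1)$ on which it fires at most once in the window of $N_{n-1}$, with conditional distribution function $N_n(x,\cdot)$. All its other spikes have expected number $o(1)$ in every unit time interval. Here $o(1)\to0$ as $\sigma\to0$, uniformly in $x$, $n$, time, gain and stimulus. The same holds if the network uses a kernel $\tilde W$ with $g\|\tilde W-W\|_{L^1}\le\delta/8$.
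\end{lemma}

\begin{proof}
Let $\tilde V$ be the potential generated by all the spikes $r_n$, and $V$ the one generated by $N_n$. We show by induction that $|\tilde V-V|\le\delta/4$. This holds for $n=0$ because $\phi\le1$.

In layer $n+1$ we have $v=\tilde V+\sigma Z-Y$. Here $Z$ is an Ornstein-Uhlenbeck process, and $Y(t)=H\sum_{t_k\le t}e^{-\ell(t-t_k)}$ sums over the neuron's own spikes. If it fires $\nu\ge1$ times in a unit interval, the threshold condition at the last spike gives $He^{-\ell}(\nu-1)\le\sup\tilde V+\sigma\sup|Z|$, with suprema over that interval. Hence $\mathbb E\nu^2$ is uniformly bounded. A spike outside the window requires $\sigma Z\ge1/4$. By the Cauchy-Schwarz inequality, such spikes have expected number $o(1)$ per unit time. So $\mathbb EY=o(1)$ just before the window opens.

Consider the event that $Y\le\delta/4$ at that moment and $\sigma|Z|\le\delta/4$ throughout the window. It has probability $1-o(1)$. On it, $|v-V|\le3\delta/4$ until the first spike in the window, and (b) excludes a second one. The conditional distribution function $N_{n+1}$ of the spike is therefore a $\delta$-successor of $N_n$. Spikes on the complementary event have expected number $o(1)$ per unit time, again by Cauchy-Schwarz. Thus $r_{n+1}(x,\d t)-N_{n+1}(x,\d t)$ has total variation $o(1)$ on each unit interval. Since $\phi$ decays exponentially, the next potentials differ by at most $\delta/8+o(1)$.
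\end{proof}

We next study the limit $\ell=\sigma=0$, $g=1$, in which every width is neutral. We work on the line. Constants are uniform for $a$ in a compact interval $J_1=[a_-,a_+]\subset J$.

A \emph{profile} is a function $u$ on $(-a,a)$, bounded below, which gives the spike times. For a set $E$ in the $(x,t)$ plane put
\[
X_E(x,t)=\iint_EW(x-y)\alpha(t-s)\d y\,\d s,\qquad QE=\{X_E\ge1\}.
\]
If $E$ is the epigraph of $u$, then $X_E=X_u:=\int W(x-y)A(t-u(y))\d y$. Since $A(s)\le s$ for $s\ge0$, we have $\alpha(s)\ge e^{-s}A(s)$, and so
\begin{equation}
\partial_tX_u\ge e^{-(t-\inf u)}X_u. \label{nondeg}
\end{equation}
As $t\to\infty$, $X_u$ increases to $m$. Hence the equation $X_u(x,t)=1$ has a root exactly when $|x|<a$. This root $Su(x)$ is unique and continuous, and it tends to $\infty$ at $\pm a$. The map $S$ preserves order and commutes with adding constants. By Eq.~(\ref{nondeg}), it turns almost everywhere convergence of profiles with a common lower bound into locally uniform convergence. The map $Q$ is a threshold scheme of Merriman-Bence-Osher type \cite{MBO}, and the profile constructed below is its analogue of the grim reaper curve \cite{Mullins}.

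The order is preserved strictly. If $u\ge\tilde u$ are continuous profiles, extended by $\infty$ outside their intervals, then
\begin{equation}
Su(x)=S\tilde u(x)\ \Longrightarrow\ u(y)=\tilde u(y)\ \text{ whenever }|x-y|<R,\ \tilde u(y)<S\tilde u(x), \label{strong}
\end{equation}
because $A$ is strictly increasing on $(0,\infty)$.

Call $u$ \emph{symmetric} if it is even and nondecreasing in $|x|$, and let $\theta(t)$ be the half-width of $\{u\le t\}$. Then
\[
X_u(x,t)=\int\alpha(t-s)G(x,\theta(s))\d s,\qquad G(x,\vartheta)=\Omega(\vartheta-x)+\Omega(\vartheta+x).
\]
Since $G$ is nonincreasing in $|x|$, $S$ preserves symmetric profiles.

Finally, with $k=2\,{\rm Lip}(W)/w$,
\begin{equation}
\frac wk(1-e^{-kz})\le\Omega(z)\le\frac wk(e^{kz}-1)\qquad\text{for all real }z. \label{exp}
\end{equation}
For $z\ge0$ this follows from $w(1-kz/2)_+\le W(z)\le w$ and $\int_0^s(1-y/2)_+\d y\ge1-e^{-s}$. For $z<0$ it follows because $\Omega$ is odd.

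\begin{lemma}\label{front}
For each $a\in J$ there are $T(a)>2$ and a continuous symmetric profile $U_a$ with $U_a(0)=0$ and $SU_a=U_a+T(a)$. The function $T$ is strictly decreasing. Define $\gamma(a)$ by $\mathcal T(\gamma(a))=T(a)$. For $0<\gamma<\gamma(a)$, the half-width $\theta$ of $U_a$ satisfies
\begin{equation}
a-\theta(t)\le Ce^{-\gamma t}. \label{tail}
\end{equation}
If $\gamma<\gamma(a_+)$, then $C$ is uniform on $J_1$.
\end{lemma}

\begin{proof}
The symmetric profiles with values in $[0,M]$ form a compact convex subset of $L^1$. Schauder's theorem gives one with $u=\min(Su-T,M)$, where $T=Su(0)$. It is continuous, vanishes at $0$ and equals $M$ near $\pm a$. We derive bounds that do not depend on $M$, for $M$ large.

\emph{Lower bound on $T$.} Let $K=e^{ka_+}+1$ and $\bar u(x)=-\gamma^{-1}\log(K-e^{k|x|})$, with $\gamma$ small. The set $\{\bar u\le s\}$ lies in the half-line $e^{ky}\le K-e^{-\gamma s}$. A half-line $y\le\vartheta$ delivers the weight $1+\Omega(\vartheta-x)$. By Eq.~(\ref{exp}), $X_{\bar u}(x,t)\ge1$ therefore forces $e^{kx}\le\int\alpha(t-s)(K-e^{-\gamma s})_+\d s$. For $x\ge0$ and $t=\bar u(x)+T'$, this implies
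\[
\int\alpha(z)\min\Bigl\{\frac K{K-1},\,e^{\gamma(z-T')}\Bigr\}\d z\le1 .
\]
At $T'=2$ the left side is $1+\gamma^2+o(\gamma^2)$. Fixing a small $\gamma$, we obtain $S\bar u\ge\bar u+2+c$ with $c>0$. Since $\bar u$ is bounded, $u-\bar u$ attains its minimum at a point where $u<M$. At that point $u+T=Su\ge S\bar u+\min(u-\bar u)\ge u+2+c$. So $T\ge2+c$.

\emph{The tail.} Now let $\gamma$ be any rate with $\rho=\ha(\gamma)e^{-\gamma T}<1$, and choose $\omega>0$ with $(1+\omega)\rho<1$. Put $f(x)=e^{-kx}-e^{-ka}$. If $r<R/2$ is close enough to $R/2$, then for $x,\vartheta\in[r,a]$
\[
G(x,\vartheta)-1\ge\frac wke^{kx}\bigl[f(x)-(1+\omega)f(\vartheta)\bigr].
\]
Indeed, Eq.~(\ref{exp}) bounds $\Omega(\vartheta-x)$. The remaining term $1-\Omega(\vartheta+x)$ is at most $1-\Omega(2r)$, and it vanishes unless $\vartheta<R-r$, where $f(\vartheta)$ is bounded below. For arbitrary $\vartheta$, the inequality holds with $C_1=1+k/w$ in place of $(1+\omega)f(\vartheta)$, because $G\ge0$.

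Let $t_0=u(r)$ and $P=\sup_{t\ge t_0}f(\theta(t))e^{\gamma(t-t_0)}$. This is finite because $\theta=a$ for $t\ge M$. For $t_0\le t<M$ we have $X_u(\theta(t),t+T)=1$, and hence
\[
f(\theta(t))\le\max\{(1+\omega)P,C_1\}\int\alpha(t+T-s)e^{-\gamma(s-t_0)}\d s .
\]
Thus $P\le\rho\max\{(1+\omega)P,C_1\}$, so $P\le C_1$. We conclude that $a-\theta(t)\le Ce^{-\gamma(t-u(r))}$.

\emph{Upper bounds on $T$ and $u(r)$.} Apply the last estimate with a fixed $\gamma$ such that $\mathcal T(\gamma)<2+c$. Since $m(r)>1$, it gives $T\le Su(r)-u(r)\le C$.

Next let $r<R/2$ be arbitrary. If $0\le x\le r$ and $u(x)<M$, then $1\le G(x,\theta(u(x)+T))$. Also $G(x,x)\le\Omega(2r)<1$ and $0\le\partial_\vartheta G\le2w$. Hence $u(x+c')\le u(x)+T$ with $c'=(1-\Omega(2r))/2w$. Iterating from $x=0$ bounds $u(r)$.

Helly's theorem now gives a limit $U_a$, $T(a)$ along a sequence $M\to\infty$, and it satisfies Eq.~(\ref{tail}).

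\emph{Monotonicity.} Suppose $a<a'$ and $T(a)\le T(a')$. The function $U_a-U_{a'}$ tends to $\infty$ at $\pm a$, so it has a minimum $c_0$. At a minimum point, comparison gives $SU_a=S(U_{a'}+c_0)$. By Eq.~(\ref{strong}), the set of minimum points is open. It is also compact in $(-a,a)$, which is impossible.
\end{proof}

So wider packets are strictly faster, and their edges have a smaller decay rate $\gamma(a)$. To see that $U=U_a$ attracts other profiles, fix $0<\gamma<\gamma(a_+)$ and define
\[
E(q,c)=\bigl\{(x,t):\ t\ge c,\ |x|\le\min\{a,\ \theta(t-c)+qe^{-\gamma(t-c)}\}\bigr\}.
\]

\begin{lemma}\label{barrier}
There are $q_0,B>0$ and $\rho<1$ such that, for $0<q\le q_0$ and $T=T(a)$,
\[
QE(q,0)\subset E(\rho q,T-Bq),\qquad QE(-q,0)\supset E(-\rho q,T+Bq).
\]
\end{lemma}

\begin{proof}
Let $X_*(x,t)=X_U(x,t+T)$ and $X_\pm(x,t)=X_{E(\pm q,0)}(x,t+T)$. These functions are nonincreasing in $|x|$, and $X_*(\theta(t),t)=1$ for $t\ge0$. Fix $\ha(\gamma)e^{-\gamma T(a_+)}<\rho_1<\rho_2<1$.

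We have $\partial_\vartheta G=W(\vartheta-x)+W(\vartheta+x)$, so $|X_\pm-X_*|\le2wq$ everywhere. For $x$ near $a$, the second term contributes only at presynaptic times $s$ in a bounded set. The share of these times in $\int\alpha(t+T-s)e^{-\gamma s}\d s$ vanishes as $t\to\infty$. Also $\partial_xX_*\to m'$ uniformly, and $m'(a)=-w$. Hence there are $d,t_1>0$ such that, for $t\ge t_1$, $a-d\le x\le a$ and $q\le1$,
\begin{equation}
|X_\pm-X_*|\le\rho_1wqe^{-\gamma t},\qquad-\partial_xX_*\ge w\rho_1/\rho_2,\qquad\theta(t)-e^{-\gamma t}\ge a-d. \label{far}
\end{equation}
For $t\ge t_1$, the section of $\{X_\pm\ge1\}$ is thus an interval whose half-width is within $\rho_2qe^{-\gamma t}$ of $\theta(t)$. For $t\le t_1$, Eq.~(\ref{nondeg}) shows that a time shift $Bq$ absorbs the error $2wq$, for a suitable $B$ and small $q$. Both inclusions follow with $\rho=\rho_2e^{\gamma Bq_0}$, which is less than $1$ for small $q_0$.
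\end{proof}

Call a profile \emph{$(C,\gamma)$-tame} if $u(x)\le t$ whenever $|x|<a-Ce^{-\gamma(t-\inf u)}$. Its epigraph then lies between $E(-q_0,\inf u+C_1)$ and $E(q_0,\inf u-C_1)$ for some $C_1$. The second inclusion uses Eq.~(\ref{tail}) with a rate larger than $\gamma$. When Lemma~\ref{barrier} is iterated, the extra shifts add up to at most $B'q$, where $B'=B/(1-\rho)$. So there is $C'$ such that all the profiles $S^nu$ are $(C',\gamma)$-tame and, with $q_n=\rho^nq_0$,
\begin{equation}
U\bigl((|x|-q_n)_+\bigr)-C'\le S^nu(x)-\inf u-nT\le U(|x|+q_n)+C'. \label{trap}
\end{equation}

\begin{lemma}\label{liouville}
If $u_{n+1}=Su_n$ for all $n<0$, and the $u_n$ are tame with common constants, then $u_n=U_a+nT(a)+{\rm const}$. Moreover, $T(a)$ and $U_a$ depend continuously on $a$.
\end{lemma}

\begin{proof}
We may decrease $\gamma$ so that Lemma~\ref{barrier} applies. Put $h_n=u_n-U-nT$. Applying Eq.~(\ref{trap}) from ever earlier layers shows that any two values $h_n(x)$ and $h_{n'}(x')$ differ by at most $2C'$. Let $c^+$ and $c^-$ be the supremum and the infimum of all these values.

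Take $\gamma<\gamma'<\gamma(a)$. By Eq.~(\ref{tail}), $e^{\gamma'U}$ is integrable, so $\partial_tX_*\le Ce^{-\gamma't}$. Together with Eq.~(\ref{far}), this gives $t_2$ such that
\[
\theta(t+\eta)-\theta(t-\eta)\le\frac\eta{2B'}e^{-\gamma t}\qquad(t\ge t_2,\ 0<\eta<1).
\]
Let $x_1=\theta(t_2+1)$. Suppose that, for some small $\eta>0$, we had $h_n\le c^+-\eta$ on $[-x_1,x_1]$ for arbitrarily negative $n$. Since $h_n\le c^+$ elsewhere, the epigraph of $u_n$ would contain $E(-\eta/2B',\,nT+c^+-\eta)$. Iterating Lemma~\ref{barrier} and letting $n\to-\infty$ would give $h\le c^+-\eta/2$ everywhere, which is false. Hence $\max_{|x|\le x_1}h_n\to c^+$ as $n\to-\infty$. The other barrier gives $\min_{|x|\le x_1}h_n\to c^-$ in the same way.

By Eq.~(\ref{nondeg}), the $h_n$ are locally equicontinuous. A subsequential limit of $(h_{n-j})_n$ as $j\to\infty$ gives an orbit with $c^-\le\tilde h_n\le c^+$, in which $\tilde h_0$ attains both bounds. By Eq.~(\ref{strong}), a bound attained by $\tilde h_n$ at $x$ is attained by $\tilde h_{n-1}$ at every $y$ with $|y|\le|x|$ and $|x-y|<R$. After finitely many steps, both bounds are attained at $y=0$. So $c^+=c^-$.

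If $a_j\to a$, every limit of $(U_{a_j},T(a_j))$ is a tame solution of $S\tilde U=\tilde U+\tilde T$ with $\tilde U(0)=0$. By the first part it equals $(U_a,T(a))$.
\end{proof}

\bigskip
Results.-- Let $V_n$ be the potential generated by the volley $N_n$ of a $\delta$-chain. For $n\ge1$, the \emph{onset} $\tau_n$ is the first time at which $\max_xV_{n-1}=1-\delta$. The \emph{arc} $[b_n^-,b_n^+]$ is the shortest one containing every $x$ at which $V_{n-1}$ reaches $1-\delta$. Its center is $p_n$ and its half-width is $a_n$. The volley $N_n$ has no spikes outside its arc or before its onset, and with these data we call it a \emph{packet}. For $n=0$ we use the arc and the starting time of the stimulus.

\begin{theorem}\label{t1}
Let $W$ be admissible and $H>1$. Fix a compact interval $J_0\subset J$ and $D,\varepsilon>0$. There are $\ell_0>0$ and $n_0$, and for each $0<\ell<\ell_0$ there is $\sigma_0>0$, such that the following holds for $0\le\sigma<\sigma_0$. Choose any $a_*\in J_0$ and set
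\begin{equation}
g=1+\kappa\,\ell\Lambda,\qquad\kappa=1/\gamma(a_*),\qquad\Lambda=\log(1/\ell).
\end{equation}
Let the stimulus consist of one spike from each neuron of an arc with half-width $a_0\in J_0$, at arbitrary times in $[\tau_0,\tau_0+D]$. Then the network follows a $\delta$-chain with $\delta=\ell^2$, and:

(i) For all $n$, $|a_n-\mathsf a(n\ell\Lambda)|\le\varepsilon$ and $|p_n-p_0|\le\varepsilon(1+n\ell\Lambda)$, where
\begin{equation}
w\,\frac{\d\mathsf a}{\d s}=\kappa-\frac1{\gamma(\mathsf a)},\qquad\mathsf a(0)=a_0. \label{ode}
\end{equation}

(ii) For $n\ge n_0$, $|\tau_{n+1}-\tau_n-T(a_n)|\le\varepsilon$. In the packet $N_n$, each neuron with $|x-p_n|\le a_n-\varepsilon$ fires within $\varepsilon$ of the time $\tau_n+U_{a_n}(x-p_n)$.

(iii) For all sufficiently large $n$,
\begin{equation}
|a_n-a_*|\le\varepsilon,\qquad\Bigl|\tau_{n+1}-\tau_n-2\kappa\log\frac\kappa{\kappa-1}\Bigr|\le\varepsilon. \label{law}
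\end{equation}
\end{theorem}

As $a_*$ runs through $J_0$, the gain runs through an interval. The kernel determines this interval and the width, but it does not appear in the formula for the delay. The reason is as follows. Recruitment at the edge decays like $e^{-\gamma t}$, and it stops when its rate falls to the order of $\ell$, at time $\Lambda/\gamma$. By then the leak has removed a fraction $\ell\Lambda/\gamma$ of the input. The excess gain must make up for this loss, so $\gamma=1/\kappa$. A tail with this rate is delayed by $\mathcal T(1/\kappa)$ per layer.

The second theorem allows any $\ell$, including the value $1/20$ of Ref.~\cite{HOA}. Since $(e^{\ell t}\phi')'=e^{\ell t}\alpha'$, the function $\phi$ has a unique maximum, at some $t_p>1$. Its curvature $\beta=-\phi''(t_p)/2\phi(t_p)$ is positive, because $\phi''(t_p)=\alpha'(t_p)$.

\begin{theorem}\label{t2}
Let $W=R^{-1}\mathbf 1_{|x|<R}$ with $R<\pi$, and fix any $\ell>0$, $H>1$ and $\varepsilon>0$. Let $g\phi(t_p)=1+\mu^4/6$ with $\mu>0$ sufficiently small, and let $0\le\sigma<\sigma_0(\mu)$. Let the stimulus be a simultaneous volley on an arc of length $R(1+\mu^2z_0)$, with $1/2\le z_0\le2$. Then the network follows a $\delta$-chain with $\delta=\mu^5$. Its arcs have lengths $R(1+\mu^2z_n)$ with $1/3\le z_n\le3$, and in each packet every neuron of the arc farther than $4R\delta$ from the ends fires. For all sufficiently large $n$,
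\[
|z_n-1|\le\varepsilon,\qquad\bigl|\tau_{n+1}-\tau_n-t_p+\mu/\sqrt\beta\bigr|\le\varepsilon\mu .
\]
\end{theorem}

By Lemma~\ref{noise}, both theorems survive a change of the kernel of $L^1$ size at most $\delta/8g$. They therefore also cover some smooth, strictly positive kernels.

We prove Theorem~\ref{t1} for every $\delta$-chain, in three steps. Take $J_1$ with $J_0$ in its interior, and fix $0<\gamma_0<\gamma(a_+)$. Half-widths are assumed to lie in $J_1$, primes refer to the successor, and $o(1)$ now refers to $\ell\to0$. The \emph{deficit} $\xi(t)$ of a packet is the least $\xi\ge0$ such that
\[
N(x,t)=1\qquad\text{for }|x-p|<a-\ell^{3/2}-\xi .
\]
The packet is \emph{$C$-tame} if $\xi(t)\le Ce^{-\gamma_0(t-\tau)}$ for all $t$. We call the neurons within $\ell^{3/2}$ of the ends the \emph{fringe}.

Let $X=\iint W(x-y)\alpha(t-s)N(y,s)\d y\,\d s$, which is nondecreasing in $t$. For $p=0$ and $t\ge\tau$,
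\begin{gather}
V/g=X-\ell\int_\tau^te^{-\ell(t-s)}X(x,s)\d s, \label{VX}\\
e^{-\ell(t-\tau)}\bigl[m-2w(\alpha*\xi+\ell^{3/2})\bigr]\le V/g\le X\le m. \label{Vm}
\end{gather}
The first step shows that the leak does not lengthen the tail of a packet.

\begin{lemma}\label{step}
Let $\omega,\gamma\in(0,1)$. There is $\xi_1>0$ such that, for every $C$ and all sufficiently small $\ell$, each $C$-tame packet has the following properties.

(a) $b'^\pm=b^\pm+O(\ell\Lambda)$ and $0\le\tau'-\tau=O(1)$.

(b) If $\xi(t)\le\zeta(t):=Pe^{-\gamma(t-\tau)}$ for all $t$, with any $P>0$, then
\[
\xi'(t)\le\bigl[(1+\omega)\ha(\gamma)\zeta(t)-\tfrac12\ell^{3/2}\bigr]_+\qquad\text{whenever }\zeta(t)\le\xi_1 .
\]

(c) $V$ satisfies conditions (a) and (b) of Lemma~\ref{noise}, with $L=2/\ell$.
\end{lemma}

\begin{proof}
Take $p=\tau=0$. Part (a) follows from Eqs.~(\ref{m}) and (\ref{Vm}). Use $t=\Lambda/\gamma_0$ for the ends, and $x=0$ with a large fixed $t$ for the onset.

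For (b), write $V/g=m-W*\chi$ at a fixed time, where $0\le\chi\le1$. If $x$ is close to $a$ and $V(x,t)$ is close to or above $1$, then $(W*\chi)(x)$ is small. Since $W>0$ on $(-R,R)$, the integral of $\chi$ over $|x-y|<R$ is then small, and so is $(W'*\chi)(x)$. Hence there is $0<d<d_0$ such that, at all times,
\begin{equation}
-\partial_xV\ge\frac{gw}{1+\omega/3}\qquad\text{if }|x-a|\le d\text{ and }V\ge1-d. \label{slope}
\end{equation}

Now fix $t$ with $\zeta(t)\le\xi_1$, and let $x=b'^+$. The maximum of $V(x,\cdot)$ equals $1-\delta$. Split the current into $I^{\rm f}$, from the fringe, and $I^{\rm c}$, from the rest. Then $I^{\rm f}=O(\ell^{3/2})\le\ell/2$, so
\[
\partial_t(V-\tfrac12)\le I^{\rm c}-\ell(V-\tfrac12).
\]
Thus $V(x,s)-\frac12\le(V(x,t)-\frac12)_++\int_t^\infty I^{\rm c}$ for $s\ge t$. Neuron $x$ does not see the deficit at the far end unless $\xi>d_0$, so
\[
\int_t^\infty I^{\rm c}\le gw\int\alpha(t-s)\,\xi(s)\bigl(1+\mathbf 1_{\xi(s)>d_0}\bigr)\d s\le gw(1+\omega/3)\ha(\gamma)\zeta(t).
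\]
The last inequality holds for small $\xi_1$, because $\xi(s)>d_0$ forces $t-s\ge\gamma^{-1}\log(d_0/\xi_1)$. Whether the maximum of $V(x,\cdot)$ comes before or after $t$, there is therefore a time $t'\le t$ with
\[
V(b'^+,t')\ge1-\delta-gw(1+\omega/3)\ha(\gamma)\zeta(t).
\]
For small $\xi_1$ this is at least $1-d$. Moving inward and using Eq.~(\ref{slope}), we find $V(\cdot,t')\ge1+\delta$ between $a-d$ and $b'^+-(1+\omega)\ha(\gamma)\zeta(t)-O(\delta)$. The left end is treated in the same way.

For $|x|\le a-d$, use tameness to choose a constant $t_3$ with $\alpha*\xi(t_3)\le\xi_1$. At time $\min(t,t_3)$, Eq.~(\ref{Vm}) gives $V\ge1+\Omega(d)-2w\ha(\gamma)\xi_1-o(1)$. This exceeds $1+\delta$ if $\xi_1$ is small, independently of $C$. Since $\delta=o(\ell^{3/2})$, part (b) follows.

For (c), use $\phi(t)\le(1-\ell)^{-2}e^{-\ell t}$. Off the fringe,
\[
\iint W(x-y)e^{\ell s}N(y,\d s)\d y\le2+2w\ell\int_0^\infty e^{\ell s}\xi(s)\d s=2+O(\ell).
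\]
So $V\le(2+o(1))e^{-\ell t}+o(1)$ for $t\ge0$. This gives the first condition. It also gives $V(x,t)-He^{-\ell(t-t_1)}\le(2-H)_++o(1)$ for $0\le t_1\le t$, which is the second condition because $H>1$.
\end{proof}

The second step shows that the spike times lock to the profile $U_a$ for all later layers.

\begin{lemma}\label{lock}
There is $C$ such that, for small $\ell$, the packet $N_n$ is $C$-tame as long as $a_0,\dots,a_n\in J_1$. For these $n$, statement (ii) of Theorem~\ref{t1} holds for every $\varepsilon>0$, with suitable $n_0$ and $\ell_0$.
\end{lemma}

\begin{proof}
We first describe a compactness argument. Take chains with $\ell\to0$ whose packets are uniformly tame up to a chosen layer, and put the origin at the center and onset of that layer. By Lemma~\ref{step}(a), along a subsequence all arcs within a bounded number of layers converge to one interval $[-a,a]$. The onsets converge, and the volleys converge weak-$*$. By Eq.~(\ref{VX}), each potential converges locally uniformly to the function $X$ of the limiting volley. This function increases to $m$, and strictly so where it is positive, as in Eq.~(\ref{nondeg}). Hence the spike times of the next layer converge, locally uniformly in $(-a,a)$, to the root $u$ of $X=1$, and its onset converges to $\min u$. The limiting profiles form a uniformly tame orbit of $S$. If the index of the chosen layer tends to infinity, Lemma~\ref{liouville} identifies them as translates of $U_a$. Thus the second assertion follows from the first.

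Fix $T_0$ between $\mathcal T(\gamma_0)$ and $T(a_+)$, and $\omega$ with $(1+\omega)\ha(\gamma_0)e^{-\gamma_0T_0}\le1$. Take $\xi_1$ from Lemma~\ref{step} with $\gamma=\gamma_0$, and let $t_4=1+\max_{a\in J_1}U_a(a-\xi_1/2)$. Call a step \emph{locked} if $\tau'-\tau\ge T_0$ and $\xi'(\tau'+t_4)\le\xi_1$.

A locked step preserves $C$-tameness if $C\ge\pi e^{\gamma_0t_4}$. To see this, let $\zeta=Ce^{-\gamma_0(t-\tau)}$. Where $\zeta\le\xi_1$, use Lemma~\ref{step}(b). Where $t\le\tau'+t_4$, use $\xi'\le\pi$. At all other times $\xi'\le\xi_1\le\zeta$. An arbitrary step multiplies $C$ by at most $C_2=\max\{2\ha(\gamma_0),\pi/\xi_1\}$.

In the leak-free limit, the orbit of any stimulus with $\tau_0=0$ lies between $S^n0$ and $S^n0+D$. These orbits are therefore uniformly tame. By the compactness argument and Lemma~\ref{liouville}, there is $n_1\ge1$ such that all their steps from $n_1$ on are locked, with room to spare.

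Let $C=\pi\max\{e^{\gamma_0t_4},C_2^{n_1}e^{\gamma_0D}\}$. Suppose that, along a sequence $\ell\to0$, there is a first unlocked step $n\ge n_1$ with $a_0,\dots,a_n\in J_1$. All packets up to $N_n$ are then $C$-tame. If $n$ stays bounded, a subsequence converges to the leak-free orbit of a stimulus. Otherwise a subsequence converges to translates of some $U_a$. In both cases the step is locked for small $\ell$, a contradiction.
\end{proof}

The third step computes the slow motion of the ends.

\begin{lemma}\label{drift}
Let $M=\lceil\Lambda^2\rceil$. Uniformly over all $n$ with $a_0,\dots,a_{n+M}\in J_1$,
\[
\pm(b^\pm_{n+M}-b^\pm_n)=\frac{M\ell\Lambda}w\Bigl[\kappa-\frac1{\gamma(a_n)}+o(1)\Bigr].
\]
\end{lemma}

\begin{proof}
We treat $b^+$. By compactness we may assume $a_n\to a$ as $\ell\to0$. By Lemma~\ref{step}(a), all half-widths in the block tend to $a$, and any $O(\Lambda)$ steps contribute only $o(M\ell\Lambda)$.

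Fix $\gamma_0<\gamma_1<\gamma(a)<\gamma_2<1$ and a small $\omega>0$. After discarding a bounded number of steps, Lemma~\ref{lock} gives $\rho<1$ such that every delay $\Delta=\tau'-\tau$ in the block satisfies
\[
(1+\omega)\ha(\gamma_1)e^{-\gamma_1\Delta}\le\rho,\qquad(1-2\omega)\ha(\gamma_2)e^{-\gamma_2\Delta}\ge1/\rho .
\]

\emph{Lower bound.} Let $P=\sup_t\xi(t)e^{\gamma_1(t-\tau)}$. Lemma~\ref{step}(b) with rate $\gamma_0$, applied to the preceding packet, shows that $\xi(t)=0$ for $t-\tau\ge2\Lambda/\gamma_0$. So $P$ is at most a fixed power of $1/\ell$. Now use Lemma~\ref{step}(b) with rate $\gamma_1$ where $\zeta\le\xi_1$, and the $C$-tameness of the successor where $\zeta>\xi_1$. This gives
\[
P'\le\max\bigl\{\rho P,\ C(P/\xi_1)^{1-\gamma_0/\gamma_1}\bigr\}.
\]
After $O(\Lambda)$ steps we therefore have $P=O(1)$. From then on, Eq.~(\ref{Vm}) at time $\tau+\Lambda/\gamma_1$ gives $V\ge ge^{-\ell\Lambda/\gamma_1}(m-O(\ell))$. By Eq.~(\ref{m}),
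\[
w(b'^+-b^+)\ge(\kappa-1/\gamma_1)\ell\Lambda-O(\ell).
\]

\emph{Upper bound.} Say that the pair $(b,c)$ bounds the packet if $b\ge b^+$ and
\[
N(x,t)=0\qquad\text{for }x>b-\zeta(t),\qquad\zeta(t)=ce^{-\gamma_2(t-\tau)} .
\]
The pair $(b^++\ell,\ell)$ always does. Suppose that $(b,c)$ does, with $c\le c_*$ for a small constant $c_*$. Comparison with a half-line gives
\[
X(b+y,t)\le1-\int\alpha(z)\,\Omega\bigl(y+\zeta(t)e^{\gamma_2z}\bigr)\d z .
\]
The right side is nonincreasing in $y$. For $s\ge0$ we have $\Omega(y+s)\ge\Omega(s)+wy-O(|y|(|y|+s))$. By dominated convergence, $\int\alpha(z)\Omega(\zeta e^{\gamma_2z})\d z\ge(1-\omega)w\ha(\gamma_2)\zeta$ for $\zeta\le c_*$.

Put $\lambda=(1-2\omega)\ha(\gamma_2)$, let $\eta=O(\ell\Lambda)$, and take $y=\eta-\lambda\zeta(t)$. If $c_*$ is small, we obtain for $t\ge\tau$
\begin{equation}
X(x,t)\le1-w\eta-\tfrac12\omega w\zeta(t)+O(\ell)\qquad\text{for }x\ge b+\eta-\lambda\zeta(t). \label{up}
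\end{equation}
Suppose that $V<1-\delta$ throughout this region. Since the region shrinks with time, the pair $(b+\eta,\min\{c/\rho,c_*\})$ then bounds the successor.

Because $V\le gX$, the choice $w\eta=(\kappa+1)\ell\Lambda$ always works. We use it for $O(\Lambda)$ steps, until $c=c_*$. After that we claim that we may take
\[
w\eta=\bigl(\kappa-(1-4\omega)/\gamma_2\bigr)\ell\Lambda .
\]
If $t-\tau\le(1-\omega)\Lambda/\gamma_2$, then $\zeta\ge c_*\ell^{1-\omega}$, which is much larger than $\ell\Lambda$, and Eq.~(\ref{up}) gives $gX<1-\delta$. At later times the region lies in $x\ge b^+-o(1)$, and by Lemma~\ref{step}(a) only $x\le b^++o(1)$ matters. There, tameness gives $X(x,s)\ge1-\omega$ for $s\ge\tau+O(1)$. The last term of Eq.~(\ref{VX}) is then at least $(1-3\omega)\ell\Lambda/\gamma_2$ in size. With Eq.~(\ref{up}) we get
\[
V\le1-\omega\ell\Lambda/\gamma_2+O(\ell)<1-\delta,
\]
as claimed.

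Summing both bounds over the block, and letting $\omega\to0$ and $\gamma_1,\gamma_2\to\gamma(a)$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemmas~\ref{front} and \ref{liouville}, $F(a)=(\kappa-1/\gamma(a))/w$ is continuous and strictly decreasing, and $F(a_*)=0$. So Eq.~(\ref{ode}) has unique forward solutions, and they tend to $a_*$. With $h=M\ell\Lambda\to0$, Lemma~\ref{drift} reads
\[
a_{n+M}=a_n+h\,[F(a_n)+o(1)],\qquad p_{n+M}=p_n+o(h).
\]
Within a block, both quantities change by $O(h)$. Outside any fixed neighborhood of $a_*$, the increments point toward $a_*$ when $\ell$ is small. Hence $a_n$ never leaves $J_1$, and the lemmas apply for all $n$. For the same reason, $a_n$ enters any such neighborhood within a bounded value of $n\ell\Lambda$, and stays within $O(h)$ of it afterward. On bounded ranges of $n\ell\Lambda$, the recursion is an Euler scheme with vanishing error, so it converges to the solution of Eq.~(\ref{ode}). This proves (i) and the first part of (iii).

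Lemma~\ref{lock} gives (ii). The second part of (iii) follows from $T(a_*)=\mathcal T(1/\kappa)$ and the continuity of $T$. All of this holds for every $\delta$-chain, so Lemma~\ref{step}(c) and Lemma~\ref{noise} transfer it to the noisy network.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Measure lengths in units of $R$, and let $o(1)$ refer to $\mu\to0$. Put $\psi(s)=\phi(t_p+s)/\phi(t_p)=1-\beta s^2+O(|s|^3)$. Its derivative is bounded and Lipschitz.

Consider a packet with arc $[0,1+\lambda]$ and onset $0$, where $\mu^2/4\le\lambda\le4\mu^2$. Near and inside the arc, $m(x)=1+j(x)$ with $j(x)=\min\{\lambda,x,1+\lambda-x\}$. Farther away, $m$ stays below $1$ by a fixed amount. The neurons of the \emph{core} $[\lambda,1]$ see the whole packet, so they share one potential. We call the two remaining pieces the \emph{flanks}.

Fix $K=1+3/\sqrt\beta+6/\beta$. Call the packet \emph{sharp} if all neurons of the arc farther than $4\delta$ from the ends fire by time $K\mu$, and $\iint s^2N(y,\d s)\d y\le K\mu^4$ over these neurons. The stimulus is sharp. For a sharp packet, Taylor's formula and the Cauchy-Schwarz inequality give
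\begin{equation}
V(x,t_p+s)=m(x)\psi(s)+O\bigl(\mu^2|\psi'(s)|+\mu^4\bigr),\qquad\partial_sV=m(x)\psi'(s)+O(\mu^2). \label{box}
\end{equation}
So $V\ge1-\delta$ requires $s=O(\mu)$, and $V\le1+o(1)$ everywhere. Both conditions of Lemma~\ref{noise} follow. Since $V\le(1+\mu^4/6)m$ and $V(x,t_p)\ge m-O(\mu^4)$, the ends move by $O(\mu^4)$. On the new arc, for $s=O(\mu)$,
\begin{equation}
V(x,t_p+s)=1+j(x)-\beta s^2+O(\mu^3). \label{box2}
\end{equation}

For $|x|\le\lambda/2$, increasing $x$ adds presynaptic neurons near $1$ and removes none. So $\partial_xV\ge1/2$ there when $s=O(\mu)$, and the other end is symmetric. Hence every neuron of the new arc farther than $4\delta$ from its ends reaches $1+\delta$. By Eq.~(\ref{box2}), it fires at the time
\[
t_p-\sqrt{j(x)_+/\beta}+O(\mu^{3/2}).
\]
In the core, $\partial_sV$ is of order $\mu$ near this time, by Eq.~(\ref{box}). All core spikes therefore fall within $O(\delta/\mu)=O(\mu^4)$ of the new onset
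\[
\tau'=t_p-\sqrt{\lambda/\beta}+o(\mu).
\]
Measured from $\tau'$, the spike times of each flank have first moment $O(\mu^3)$ and second moment
\[
\frac1\beta\int_0^\lambda(\sqrt\lambda-\sqrt j)^2\d j+o(\mu^4)=\frac{\lambda^2}{6\beta}+o(\mu^4).
\]
So the successor is sharp, provided its length stays in the allowed range.

For $n\ge1$, the packet $N_n$ has the structure just described. A neuron within $O(\mu^4)$ of an end sees the core and the near flank, up to a set of length $O(\mu^4)$. Expanding $\psi$ and maximizing over time gives
\[
\max_tV(x,t)=1+j(x)+\frac{\mu^4-\lambda^2}6+o(\mu^4).
\]
Each end thus moves outward by $(\mu^4-\lambda^2)/6+o(\mu^4)$. With $\lambda=\mu^2z_n$ this is
\[
z_{n+1}=z_n+\frac{\mu^2}3\bigl(1-z_n^2+o(1)\bigr),
\]
uniformly in $n\ge1$. Therefore $z_n$ stays in $[1/3,3]$ and eventually stays within $o(1)$ of $1$. The formula for $\tau'$ gives the delay, and Lemma~\ref{noise} completes the proof.
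\end{proof}

These results show that a localized synfire packet of stable width is not by itself evidence of lateral inhibition. They also complement the observation of Ref.~\cite{HOA} that the pattern determines the speed. In Theorem~\ref{t1} the gain determines the speed through Eq.~(\ref{law}), and the packet takes the width that travels at that speed. Both the selection of a width and this relation between gain and delay could be tested in iteratively constructed networks \cite{Reyes}.

The theorems have limits. The intervals of gains are narrow, of order $\ell\log(1/\ell)$ in Theorem~\ref{t1}, and the bounds $\ell_0$ and $\sigma_0$ are not explicit. We have proved that width and delay stay near their predicted values forever, but not that each packet converges to a single exact travelling solution. Strong noise, fixed kernels of unlimited range and two-dimensional layers remain open.

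\end{document}
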